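\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Derivation of the Acceptance Rate of the\\ Metropolis Algorithm for Non-identifiable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step size of the Metropolis algorithm is usually tuned through the average acceptance rate. For non-identifiable models, Nagata and Mototake expressed the asymptotic form of this rate by the poles of two zeta functions. In this paper, we derive their formula from one exact symmetry and one change of variables. The proof needs no approximation of the acceptance region, no state density, and no Mellin inversion. We also show by an example that the formula, as originally stated, requires an additional condition. The condition under which we prove it is necessary as well as sufficient.
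\end{abstract}

\section{Introduction}

The efficiency of the Metropolis algorithm~\cite{metropolis} depends on the width of its candidate distribution, called the step size. In practice, this width is adjusted until a suitable fraction of the candidates is accepted. It is therefore useful to know how this fraction depends on the target distribution.

Several studies have answered this question for special targets. Roberts, Gelman, and Gilks obtained the optimal rate $0.234$ for product distributions in high dimensions~\cite{rgg}. Sherlock and Roberts obtained exact rates for symmetric unimodal distributions by exchanging the current state and the candidate~\cite{sr}. These results do not cover non-identifiable models, whose target distributions concentrate on sets with singularities.

For such models, Watanabe evaluated the normalizing constant by resolution of singularities~\cite{watanabe01,watanabe09}. On this basis, Nagata and Mototake derived an asymptotic formula for the average acceptance rate~\cite[Theorem 1]{nm}. Their derivation, the only one known to us, replaces the region of integration twice without an error estimate and expands an error function. It then quotes Watanabe's result for one integral, and treats a second integral by a state density, an inverse Mellin transform, and a Laplace transform.

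Our purpose is to give a simpler and complete proof. The key fact is that exactly half of the accepted moves decrease the absolute value of the updated coordinate, whatever the target is. This makes both replacements unnecessary. All the remaining integrals are then evaluated together by one substitution and dominated convergence. Logarithmic coordinates, on which this substitution is based, were used by Bhattacharya, Pati, and Plummer~\cite{bpp} to avoid Mellin inversion. The resulting limit is known for a fixed test function~\cite{watanabe09,larsson}, whereas the acceptance probability varies with the number of data.

The statement in \cite{nm} needs one correction. Its constant can vanish, in which case the stated exponents are wrong. Section~4 gives such an example. We prove that the constant always exists in the standard analytic setting, and we determine exactly when it is positive. Thus, in this setting, the proof covers every case in which the formula is true.

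\section{Background}

For $w\in\mathbb R^d$ and a real number $n>0$, the target distribution is
\[
p(w)=\frac1Z\,e^{-nf(w)}\varphi(w),\qquad Z=\int dw\,e^{-nf(w)}\varphi(w).
\]
In Bayesian terms, $n$ is the sample size and $\varphi$ is the prior density.

\subsection*{Metropolis algorithm}

As in \cite{nm}, a single coordinate $i$ is updated. The candidate $w'$ agrees with $w$ in the other coordinates, and $w_i'$ has the normal density $\mathcal N(w_i';w_i,\sigma^2)$. The candidate is accepted with probability $u(w,w')=\min\{1,p(w')/p(w)\}$. The average acceptance rate is
\begin{equation}\label{U}
U=\int dw\int dw_i'\;p(w)\,u(w,w')\,\mathcal N(w_i';w_i,\sigma^2).
\end{equation}

\subsection*{Resolution of singularities}

We use Hironaka's theorem~\cite{hironaka} in the following form~\cite[Theorem 2.2, Corollary 2.3]{lin}. Take finitely many real analytic functions near a point of $\mathbb R^d$, none identically zero. Then there is a proper analytic map $g$ from a real analytic manifold onto a neighborhood of the point, with two properties. First, $g$ is an isomorphism away from the zeros of the functions. Second, every point of the manifold is the center of a chart in which each pulled-back function, and the Jacobian of $g$, is a monomial times a nonvanishing analytic function.

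\section{Main Analysis: a direct proof of the asymptotic formula}

In this section, we state the formula, prove it from two lemmas, and discuss its scope.

\subsection*{Problem Setting}

The regularity of $f$ and $\varphi$ is left implicit in \cite{nm}. We adopt the standard assumptions under which the zeta functions used there are defined~\cite{watanabe09,lin}.

\begin{itemize}
\item[(A)] The functions $f,\varphi_1,\pi_1,\dots,\pi_l$ are real analytic on an open set $O$, and none vanishes on a nonempty open subset. The set $W=\{w\in O:\pi_1(w)\ge0,\dots,\pi_l(w)\ge0\}$ is compact. We have $\varphi=|\varphi_1|\varphi_2$ on $W$, with $\varphi_2$ smooth and positive, and $\varphi=0$ elsewhere. Finally, $f\ge0$ on $W$, $f(0)=0$, and $0$ lies in the support of $\varphi(w)\,dw$.
\end{itemize}
Let $D$ be the diameter of $W$, and put
\[
Z_i=\int dw\,|w_i|e^{-nf}\varphi,\qquad
\zeta(z)=\int dw\,f^z\varphi,\qquad
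\zeta_i(z)=\int dw\,|w_i|f^z\varphi .
\]
Both zeta functions extend meromorphically to $\mathbb C$, with negative rational poles (\cite{atiyah}, \cite[Corollary 2.6]{lin}). We denote their largest poles by $-\lambda$ and $-\lambda_i$, and the orders by $m$ and $m_i$. The continuation is used only to define these four numbers.

For $-1<t<1$, let $w^t$ be the point $w$ with $w_i$ replaced by $tw_i$. We call $w\to w^t$ an \emph{inward move}. The average over inward moves is
\[
\langle H\rangle_n=\frac1{2Z_i}\int_{-1}^1dt\int dw\;H(w,t)\,|w_i|\,e^{-nf(w)}\varphi(w),
\]
so that $\langle1\rangle_n=1$. On the set $f(w)\varphi(w)>0$, which carries all the weight, define
\[
R=\frac{\varphi(w^t)}{\varphi(w)},\qquad S=\frac{f(w^t)}{f(w)},\qquad B=\min\{1,\,R,\,1/S\},
\]
with $1/0=\infty$, and with $B=0$ whenever $R=0$. Thus $B$ is small when the move makes $\varphi$ much smaller or $f$ much larger.

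\subsection*{Main Theorem}

\begin{theorem}\label{main}
Under {\rm(A)}, there is a constant $c\ge0$ such that
\begin{equation}\label{formula}
U=\frac{(\log n)^{m_i-m}}{n^{\lambda_i-\lambda}}\;\frac{4\sqrt2}{\sigma}\,\bigl(c+o(1)\bigr)
\end{equation}
as $n$ and $\sigma$ tend to infinity in any manner. For fixed $\sigma>0$, the same formula holds as $n\to\infty$ with $c$ replaced by a constant $c_\sigma\in[e^{-D^2/2\sigma^2}c,\;c]$. Moreover, $c>0$ if and only if
\begin{equation}\tag{C}
\limsup_{n\to\infty}\,\langle B\rangle_n>0 .
\end{equation}
\end{theorem}

Equation~\eqref{formula} with $c>0$ is Theorem~1 of \cite{nm}. The derivation there proceeds as if every inward move decreased $f$ and the change in $\varphi$ could be ignored. This corresponds to $B=1$, and (C) is a weak form of it. For example, (C) holds if there is a constant $K\ge1$ such that
\[
f(w^t)\le Kf(w),\qquad \varphi(w^t)\ge\varphi(w)/K\qquad\text{whenever }\varphi(w)>0,\ \tfrac12<t<1,
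\]
because then $\langle B\rangle_n\ge1/(4K)$.

We begin with an exact expression for $U$. From now on, $u$ stands for $u(w,w^t)$.

\begin{lemma}\label{exact}
Let $E=\exp(-(1-t)^2w_i^2/2\sigma^2)$. For all $n$ and $\sigma$,
\[
U=\frac{4}{\sqrt{2\pi}\,\sigma}\,\frac{Z_i}{Z}\,\langle uE\rangle_n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma 1]
Since $p(w)u(w,w')=\min\{p(w),p(w')\}$, the integrand of Eq.~\eqref{U} is symmetric in $w_i$ and $w_i'$. Hence $U$ is twice the integral over $|w_i'|<|w_i|$. Substituting $w_i'=tw_i$, with Jacobian $|w_i|$, gives the claim.
\end{proof}

Next, we evaluate $Z$, $Z_i$, and $\langle\,\cdot\,\rangle_n$ at the same time. A function of $n$ is \emph{of power type} if it is eventually zero or is asymptotic to $\gamma n^\beta$ for some real $\gamma\ne0$ and $\beta$. A \emph{power curve} is a path $w(n)$ in $\{\varphi>0\}$, defined for large $n$ and converging to a point $w^*$, such that $nf(w(n))$ has a limit in $(0,\infty)$ and $F(w(n))$ is of power type for every $F$ analytic near $w^*$.

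\begin{lemma}\label{limit}
Assume {\rm(A)}, with $\varphi$ not necessarily normalized. There is a finite nonzero measure $\mu$ on a family of power curves such that
\[
\frac{n^\lambda}{(\log n)^{m-1}}\int dw\;G_n\,e^{-nf}\varphi\;\longrightarrow\;\int d\mu\;\lim_{n\to\infty}G_n(w(n))
\]
for all Borel functions $G_n:\mathbb R^d\to[0,1]$ that converge along every power curve.
\end{lemma}

\begin{proof}[Proof of Lemma 2]
\emph{Charts.} We first make the usual reduction to monomials, as in \cite[Section 2]{lin}. Resolve $f,\varphi_1,\pi_1,\dots,\pi_l$ at each point of $W$, and cover the fiber over that point by finitely many coordinate cubes centered on it. By properness, these cubes cover the preimage of a neighborhood of the point. Finitely many such neighborhoods cover $W$. Take partitions of unity for the neighborhoods and for the cubes, each positive at its center, and keep the orthants on which all $\pi_j$ are positive. We obtain finitely many maps $g$, analytic near $[0,1]^d$ and with $\varphi\circ g>0$ on $(0,1)^d$, such that
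\begin{equation}\label{charts}
\int dw\;G\varphi=\sum_g\int_{(0,1)^d}\frac{dx}{x}\;G(g(x))\,b(x)\,x^h,\qquad f(g(x))=a(x)\,x^k,
\end{equation}
for all Borel $G\ge0$. Here $dx/x=\prod_j dx_j/x_j$, the exponents $h_j\ge1$ and $k_j\ge0$ are integers, the functions $a>0$ and $b\ge0$ are continuous on $[0,1]^d$, and $b(0)>0$.

A chart with $k=0$ contributes an entire function to $\zeta$ and an exponentially small term to the integral in the lemma, so we ignore it. Some chart has $k\ne0$, because $f$ vanishes at a point of the support. In such a chart, let $\alpha=\min_jh_j/k_j$, and number the coordinates so that the minimum is attained exactly for $j\le r$. Its contribution to $\zeta$ is holomorphic for $\operatorname{Re}z>-\alpha$. For real $z\in(-\alpha,0]$, this contribution lies between two positive multiples of $\prod_j(k_jz+h_j)^{-1}$; the lower bound follows by integrating near $x=0$ only. Hence $\lambda$ is the least $\alpha$, and $m$ is the largest $r$ among the charts with $\alpha=\lambda$.

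\emph{Substitution.} Write $y=(x_{r+1},\dots,x_d)$ and $y^k=\prod_{j>r}x_j^{k_j}$. Replace $x_1,\dots,x_r$ by positive variables $\tau,s_2,\dots,s_r$ through
\begin{equation}\label{subst}
x_1^{k_1}=\tau\,y^{-k}n^{-s_1},\qquad x_j^{k_j}=n^{-s_j}\quad(2\le j\le r),\qquad s_1=1-s_2-\dots-s_r .
\end{equation}
Then $nx^k=\tau$ and $x^h=(\tau/n)^\alpha y^{h-\alpha k}$. The Jacobian is triangular in the variables $\log x_j$, so the chart contributes
\[
\frac{(\log n)^{r-1}}{n^\alpha\,k_1\cdots k_r}\int\frac{d\tau}{\tau}\,ds_2\cdots ds_r\,\frac{dy}{y}\;
\mathbf 1_{\{x_1<1\}}\,G_n(g(x))\,e^{-\tau a(x)}\,b(x)\,\tau^\alpha y^{h-\alpha k}.
\]
For $n\ge e$, the condition $x_1<1$ implies $s_2+\dots+s_r<1+|\log\tau|$. On this fixed region, the integrand is at most a constant times $e^{-\tau\min a}\tau^\alpha y^{h-\alpha k}$. This bound is integrable, since $h_j>\alpha k_j$ for $j>r$.

Now fix $(\tau,s,y)$ and let $n\to\infty$. If $s_1<0$, the indicator is eventually zero. If $s_1>0$, then $x\to(0,y)$, and $w(n)=g(x)$ is a power curve. Indeed, $nf(w(n))\to\tau a(0,y)$. Also, the Taylor series of $F\circ g$ at $(0,y)$ expresses $F(w(n))$ as an absolutely convergent series of powers $n^{-\beta}$, with finitely many $\beta$ below any bound. After equal powers are collected, the first nonzero term, if there is one, dominates.

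The lemma follows by dominated convergence. Only the charts with $(\alpha,r)=(\lambda,m)$ remain, and $\mu$ is the sum over these charts of the measures
\begin{equation}\label{mu}
\frac{e^{-\tau a(0,y)}\,b(0,y)\,\tau^\lambda y^{h-\lambda k}}{k_1\cdots k_m}\;\frac{d\tau}{\tau}\,ds_2\cdots ds_m\,\frac{dy}{y}\qquad\text{on }\{s_1>0\}.
\end{equation}
It is nonzero because $b(0)>0$.
\end{proof}

We can now combine the two lemmas.

\begin{proof}[Proof of Theorem 1]
The weight $|w_i|\varphi$ also satisfies (A), with $w_i\varphi_1$ in place of $\varphi_1$. Lemma~\ref{limit} with $G_n=1$ therefore gives constants $C,C_i>0$ such that
\begin{equation}\label{ZZ}
Z\sim C\,\frac{(\log n)^{m-1}}{n^{\lambda}},\qquad Z_i\sim C_i\,\frac{(\log n)^{m_i-1}}{n^{\lambda_i}} .
\end{equation}

Fix $t$ and a power curve $w=w(n)$. Clearly $E$ converges along it. We claim that $u$ and $B$ also converge, and that their limits are both zero or both positive. This is trivial if $w^t\notin W$ for all large $n$, since then $u=B=0$. Otherwise $(w^*)^t\in W$, so $\pi_j(w^t)$, $\varphi_1(w^t)$, and $f(w^t)$ are of power type. In particular, the signs of $\pi_j(w^t)$ are eventually constant. Hence $w^t\in W$ for all large $n$, and $R$ and $S$ are nonnegative and of power type. We have
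\[
u=\min\bigl\{1,\;R\,e^{-nf(w)(S-1)}\bigr\}.
\]
If $S\to\infty$, then $S$ grows like a positive power of $n$, and both $u$ and $B$ tend to zero. If not, $S$ converges and the exponential has a limit in $(0,\infty)$. Then $u$ and $B$ converge, and each limit is zero exactly when $R\to0$. This proves the claim.

Apply Lemma~\ref{limit} to the weight $|w_i|\varphi$ for each $t$, and integrate over $t$ by bounded convergence. It follows that $\langle u\rangle_n$, $\langle uE\rangle_n$, and $\langle B\rangle_n$ converge. Call the first two limits $\kappa$ and $\kappa_\sigma$. By the claim, $\kappa>0$ if and only if (C) holds.

Finally, $u>0$ requires $w,w^t\in W$, and then $|(1-t)w_i|\le D$. Thus, for all $n$ and $\sigma$,
\[
e^{-D^2/2\sigma^2}\langle u\rangle_n\le\langle uE\rangle_n\le\langle u\rangle_n .
\]
Lemma~\ref{exact} and Eq.~\eqref{ZZ} now give the theorem, with
\[
c=\frac{\kappa\,C_i}{2\sqrt\pi\,C},\qquad c_\sigma=\frac{\kappa_\sigma\,C_i}{2\sqrt\pi\,C}.\qedhere
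\]
\end{proof}

When the two replacements made in \cite{nm} are exact, every inward move is accepted and $u=1$. In that case, Eq.~\eqref{formula} follows from Lemma~\ref{exact} and Eq.~\eqref{ZZ} alone, and power curves are not needed. Lemma~\ref{exact} also shows that the factor $4\sqrt2$ in \cite[Lemma 1]{nm} should then be $4/\sqrt{2\pi}$. This difference is absorbed in $c$.

\subsection*{Limitation of Theorem 1}

Two situations are not described by Theorem~\ref{main}. The first is a step size that tends to zero with $n$, which is also outside the theorem of \cite{nm}. There, Lemma~\ref{exact} still gives the bound $U\le4Z_i/(\sqrt{2\pi}\,\sigma Z)$.

The second is the failure of (C), where Eq.~\eqref{formula} says only that $U$ is of smaller order. For a prior that is positive on $W$, the true order follows from Lemma~\ref{limit} in one more dimension. Put
\[
\widetilde W=\{(w,w_i'):w,w'\in W\},\qquad \tilde f=f(w)+f(w'),
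\]
and let $-\tilde\lambda$ be the largest pole of $\int_{\widetilde W}dw\,dw_i'\,\tilde f^z$, with order $\tilde m$.

\begin{theorem}\label{order}
Assume {\rm(A)} with $\varphi_1=1$. For $\sigma\ge1$ and large $n$, the quantity $\sigma U$ lies between two positive constant multiples of $(\log n)^{\tilde m-m}/n^{\tilde\lambda-\lambda}$. In particular, {\rm(C)} holds if and only if $(\tilde\lambda,\tilde m)=(\lambda_i,m_i)$.
\end{theorem}

\begin{proof}[Proof of Theorem 2]
On $\widetilde W$, the factors $\varphi(w)$, $\varphi(w')$, and $\sigma\mathcal N(w_i';w_i,\sigma^2)$ lie between positive constants, and $\tilde f/2\le\max\{f(w),f(w')\}\le\tilde f$. By Eq.~\eqref{U}, $\sigma ZU$ lies between positive multiples of $\int_{\widetilde W}e^{-n\tilde f}$ and $\int_{\widetilde W}e^{-n\tilde f/2}$. The function $\tilde f$ and the indicator of $\widetilde W$ satisfy (A); the origin is in the support by Fubini's theorem. By Lemma~\ref{limit}, both integrals have order $(\log n)^{\tilde m-1}/n^{\tilde\lambda}$. It remains to divide by $Z$ and compare with Theorem~\ref{main}.
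\end{proof}

\section{Analytical Examples}

In this section, we first take the two functions simulated in \cite{nm}, with the uniform prior on $[-1,1]^2$. Here $u=B=1$, so $U\sim4Z_i/(\sqrt{2\pi}\,\sigma Z)$ as $n,\sigma\to\infty$. By symmetry, $Z$ and $Z_i$ reduce to a single chart with $a=b=1$. The total mass of Eq.~\eqref{mu} is then
\[
\frac{\Gamma(\lambda)}{(m-1)!\;k_1\cdots k_m\prod_{j>m}(h_j-\lambda k_j)}.
\]
Table~\ref{table} lists the results. The exponents agree with those in \cite{nm}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\caption{Poles, orders, and the leading term of $Z_i/Z$.}\label{table}
\begin{tabular}{|c|c|c|c|c|}
\hline
$f(w)$ & $i$ & $(\lambda,m)$ & $(\lambda_i,m_i)$ & $Z_i/Z$\\
\hline
$w_1^2w_2^2$ & $1,2$ & $(1/2,2)$ & $(1/2,1)$ & $2/\log n$\\
\hline
$w_1^2w_2^4$ & $1$ & $(1/4,1)$ & $(1/4,1)$ & $1/3$\\
\hline
$w_1^2w_2^4$ & $2$ & $(1/4,1)$ & $(1/2,2)$ & $\frac{\sqrt\pi}{4\Gamma(1/4)}\,n^{-1/4}\log n$\\
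\hline
\end{tabular}
\end{table}

\subsection*{An example in which the constant vanishes}

We now rotate the first example by $45$ degrees and rescale it. Let
\[
f(w)=(w_1^2-w_2^2)^2,\qquad \varphi=\tfrac12\ \text{ on }\ W=\{|w_1|+|w_2|\le1\},\qquad i=1 .
\]
The set $f=0$ consists of two lines, and its only singular point is the origin. Thus (A) and all the assumptions stated in \cite{nm} hold.

Under $\varphi$, the variables $\xi=w_1+w_2$ and $\eta=w_1-w_2$ are independent and uniform on $[-1,1]$, and $f=\xi^2\eta^2$. Averaging $|w_1|=|\xi+\eta|/2$ over their signs gives $\max\{|\xi|,|\eta|\}/2$. Therefore,
\[
\zeta(z)=\frac1{(2z+1)^2},\qquad \zeta_1(z)=\frac1{(2z+1)(4z+3)} .
\]
Hence $(\lambda,m)=(1/2,2)$ and $(\lambda_1,m_1)=(1/2,1)$, and the formula of \cite{nm} predicts that $\sigma U$ has order $1/\log n$.

To bound the actual rate, use $\min\{p(w),p(w')\}\le\sqrt{p(w)p(w')}$ in Eq.~\eqref{U}, extend the integral to $\mathbb R^3$, and scale all three variables by $n^{-1/4}$. This gives
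\[
\sigma U\le\frac{n^{-3/4}}{2\sqrt{2\pi}\,Z}\int_{\mathbb R}dv\,J(v)^2,\qquad J(v)=\int_{\mathbb R}dx\,e^{-(x^2-v^2)^2/2}.
\]
The function $J$ is bounded for $|v|\le1$. Since $|x^2-v^2|\ge|v|\,\bigl||x|-|v|\bigr|$, we also have $J(v)\le2\sqrt{2\pi}/|v|$. The integral of $J^2$ is thus finite, and Eq.~\eqref{ZZ} yields
\[
\sigma U=O\!\left(\frac{1}{n^{1/4}\log n}\right)
\]
uniformly in $\sigma$. Consequently, Eq.~\eqref{formula} holds with no positive constant, however large the step size is.

\section{Summary and Discussion}

We have derived the formula of Nagata and Mototake from an exact identity and a single substitution. The identity explains the weight $|w_i|$ in the second zeta function: it is the Jacobian of the parametrization of inward moves. The substitution explains the exponents: $n^{-\lambda}$ comes from rescaling $f$, and each factor $\log n$ comes from one of the variables $s_2,\dots,s_m$. The only deep input is resolution of singularities, which is already needed to define these exponents.

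The proof also settles when the formula applies. Under (A) it is always an upper bound, and it gives the true order exactly under (C). As the last example shows, this condition depends on the direction of the update as well as on the singularity. It should therefore be checked before poles are estimated from observed acceptance rates, as proposed in \cite{nm}. For positive priors, the exponent that these rates measure in general is the number $\tilde\lambda-\lambda$ of Theorem~\ref{order}.

\begin{thebibliography}{99}

\bibitem{metropolis}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller, and E.~Teller.
Equation of state calculations by fast computing machines.
\emph{J. Chem. Phys.}, 21:1087--1092, 1953.

\bibitem{rgg}
G.~O. Roberts, A.~Gelman, and W.~R. Gilks.
Weak convergence and optimal scaling of random walk Metropolis algorithms.
\emph{Ann. Appl. Probab.}, 7:110--120, 1997.

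\bibitem{sr}
C.~Sherlock and G.~Roberts.
Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets.
\emph{Bernoulli}, 15:774--798, 2009.

\bibitem{watanabe01}
S.~Watanabe.
Algebraic analysis for nonidentifiable learning machines.
\emph{Neural Comput.}, 13:899--933, 2001.

\bibitem{watanabe09}
S.~Watanabe.
\emph{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press, 2009.

\bibitem{nm}
K.~Nagata and Y.~Mototake.
Algebraic geometrical analysis of Metropolis algorithm when parameters are non-identifiable.
arXiv:2406.00369, 2024.

\bibitem{bpp}
A.~Bhattacharya, D.~Pati, and S.~Plummer.
Evidence bounds in singular models: probabilistic and variational perspectives.
arXiv:2008.04537, 2020.

\bibitem{larsson}
M.~Larsson.
Langevin dynamics along the zero set of real-analytic potentials.
arXiv:2608.09840, 2026.

\bibitem{hironaka}
H.~Hironaka.
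Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II.
\emph{Ann. of Math.}, 79:109--203, 205--326, 1964.

\bibitem{lin}
S.~Lin.
Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals.
\emph{J. Algebr. Stat.}, 8:22--55, 2017. Statement numbers refer to arXiv:1003.5338.

\bibitem{atiyah}
M.~F. Atiyah.
Resolution of singularities and division of distributions.
\emph{Comm. Pure Appl. Math.}, 23:145--150, 1970.

\end{thebibliography}

\end{document}
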